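# How Much Model Selection Can Full Conformal Inference Ignore?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coverage guarantee of full conformal inference requires every data-dependent choice to be repeated for each imputed value of the test response. Gibbs and Candès showed that, in a high-dimensional linear model, a single ridge parameter can instead be tuned on the training set alone. We determine how far this phenomenon extends. Suppose that one of $M$ convex penalized regressions is selected by an arbitrary rule from $n$ training points, and that only the selected model is conformalized. We prove that the training-conditional coverage converges to the target level whenever $\log M=o(\sqrt n)$. The result requires a strongly convex objective and continuous noise, but no linear model and no distributional form for the covariates. The threshold is sharp: under the same assumptions, selection among $e^{C\sqrt n}$ models can make the coverage arbitrarily small. Without continuous noise, polynomially many models can do so. For least squares with quadratic penalties, and for least squares with arbitrary convex penalties in the Gaussian linear model, the sharp threshold rises to $\log M=o(n)$. We also obtain a finite-sample bound, free of dimension and complexity terms, for least squares over any bounded convex function class.

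## 1 Introduction

We consider the problem of building a prediction set around a regression model that has itself been chosen using the data. Let $\{(X_i,Y_i)\}_{i=1}^{n+1}$ be i.i.d. covariate-response pairs. The first $n$ form the training set $D_n$, and $Y_{n+1}$ is unobserved. For each candidate value $y$, full conformal inference (Vovk et al., 2005) fits the model on $D_n$ together with $(X_{n+1},y)$ and records the absolute residuals $S_1^y,\dots,S_{n+1}^y$. It then reports

$$\hat C_{\rm full}:=\left\{y: S_{n+1}^y\le \text{Quantile}\left(1-\alpha,\frac1{n+1}\sum_{i=1}^{n+1}\delta_{S_i^y}\right)\right\}.\tag{1.1}$$

Because the fit treats all $n+1$ points alike, this set has marginal coverage at least $1-\alpha$.

A realistic fitting procedure also screens variables, compares penalties and tunes weights. To preserve the symmetry, all of these steps must be rerun for every test point and every $y$. This is rarely affordable, and it is impossible when some of the choices were made by a person. The natural shortcut is to make the choices once, on the training set, and to conformalize only the final fit. We ask how much selection this shortcut can absorb.

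For split conformal inference the answer is well understood. The training-conditional coverage, $\mathbb P(Y_{n+1}\in\hat C\mid D_n)$, obeys a Hoeffding bound in the calibration size $n$ (Vovk, 2012). Choosing among $M$ pretrained models therefore costs only $O(\sqrt{\log(M)/n})$ in coverage (Yang and Kuchibhotla, 2025; see also Liang et al., 2024). The argument rests on the independence of the calibration scores, which full conformal inference lacks.

Much less is known in the full conformal case. Bian and Barber (2023) show that training-conditional coverage can fail for a single symmetric algorithm. Liang and Barber (2025) and Amann (2025) recover it under stability in mean or in probability, but these conditions do not give exponential tails. Pournaderi and Xiang (2024) and Liang et al. (2026) work with vanishing worst-case stability. This is unavailable when the dimension is proportional to $n$, since one observation then moves the prediction at its own covariate by a constant. The closest result is that of Gibbs and Candès (2025), who justify the shortcut for one ridge parameter.

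In this article, we find the largest number of candidate models for which the shortcut is valid. Under the assumptions of Section 3, the answer is as follows.

| Candidates | Covariates | Valid if | Can fail with |
|---|---|---|---|
| Smooth loss, convex penalties | General | $\log M=o(\sqrt n)$ | $\log M=O(\sqrt n)$ |
| Squared loss, quadratic penalties | General | $\log M=o(n)$ | $\log M=O(n)$ |
| Squared loss, convex penalties | Gaussian linear model | $\log M=o(n)$ | $\log M=O(n)$ |

In particular, $o(\sqrt n/\log n)$ continuous penalty weights can be tuned outside of the conformal loop, and $o(n/\log n)$ in the last two cases. Each candidate may overfit heavily, so these are not uniform convergence statements for training error. The conformal refit corrects the overfitting of the selected model, and our results bound the additional error caused by selecting it.

## 2 Full conformal inference with a tuned ridge penalty

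We first describe the result of Gibbs and Candès (2025) in more detail. They study the linear model $Y_i=X_i^\top\beta^*+\epsilon_i$ with $d/n\to\gamma\in(0,\infty)$. The covariates are elliptical, $X_i=\lambda_iW_i$, where $\lambda_i>0$ is bounded and $W_i$ has i.i.d. standardized sub-Gaussian entries. The estimator minimizes an average loss plus $\tau\|\beta\|_2^2$.

**Theorem 1** (Theorem 4 of Gibbs and Candès, 2025). *Assume their regularity conditions on the loss, the noise and $\beta^*$. Let $\tau$ be any function of $D_n$ such that $\mathbb P(\tau\ge\tau_0)\to1$ for some $\tau_0>0$. Then $\mathbb P(Y_{n+1}\in\hat C_{\rm full}\mid D_n)\stackrel{\mathbb P}{\to}1-\alpha$.*

Their proof computes the limiting residual distribution at each fixed $\tau$ and then uses continuity in this one scalar. Such limits need not exist for general penalties and covariates. Moreover, a large family requires a very small failure probability for each of its members. Average stability cannot supply this: Proposition 1 below exhibits stable convex models for which selection among polynomially many destroys coverage. Our proofs therefore take a different route and do not use Theorem 1.

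## 3 Setting and assumptions

Let $\{\Omega_h\}_{h\in\mathcal H_n}$ be a deterministic family of penalties and let $M_n:=|\mathcal H_n|$. On a dataset $T$, candidate $h$ fits

$$\hat\beta^T:=\operatorname{argmin}_{\beta\in\mathbb R^d}\ \sum_{i\in T}\ell(Y_i-X_i^\top\beta)+\Omega_h(\beta).$$

We write $\hat C_h$ for the resulting set (1.1). The dimension, the penalties and the data distribution may all depend on $n$. The loss $\ell$, the function $p_-$ and the positive constants $\Lambda,\tau_0,\kappa_0$ below may not.

**Assumptions:**

1. The loss is twice continuously differentiable, with $\ell(0)=\ell'(0)=0$ and $0<\ell''\le1$. Each $\Omega_h:\mathbb R^d\to[0,\infty]$ is closed and convex, with $\Omega_h(0)\le\Lambda n$.
2. We have $\|\mathbb E[X_1X_1^\top]\|_{op}\le\Lambda$ and $\mathbb E\|X_1\|_2^2\le\Lambda n$. With probability tending to one, $\max_{i\le n}\|X_i\|_2^2\le\Lambda n$.
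3. With probability tending to one, the function $\beta\mapsto\sum_{i\in S}\ell(y_i-X_i^\top\beta)+\Omega_h(\beta)$ is $n\tau_0$-strongly convex for all $h$, all responses $(y_i)$ and all $S\subseteq[n]$ with $|S|\ge(1-\kappa_0)n$.
4. We have $Y_i=\mu(X_i)+\epsilon_i$ with $\mathbb E[\mu(X_i)^2]\le\Lambda$ and $\mathbb E[Y_i^2]\le\Lambda$. The density of $\epsilon_i$ given $X_i$ is bounded above by $\Lambda$ and below by a positive continuous function $p_-$.

Assumption 1 covers the squared loss $\ell(r)=r^2/2$ as well as the pseudo-Huber and log-cosh losses. Assumption 2 holds in the elliptical model of Section 2, but it also permits discrete and dependent coordinates. Assumption 4 permits a nonlinear mean and heteroskedastic noise.

Assumption 3 plays the role of the condition $\tau\ge\tau_0$ in Theorem 1. It holds in any dimension if each penalty is a convex function plus $\frac{n\tau_0}2\|\beta\|_2^2$. For the squared loss in the elliptical model with $\gamma<1$, it holds with no ridge term. Indeed, an $N\times d$ matrix with i.i.d. standardized sub-Gaussian entries has smallest singular value below $t(\sqrt N-\sqrt{d-1})$ with probability at most $(Ct)^{N-d+1}+e^{-cN}$ (Rudelson and Vershynin, 2009). One discards the few rows with small $\lambda_i$ and takes a union bound over $S$, with $\kappa_0$ small.

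**Additional notation:** We write $Z_i=(X_i,Y_i)$ and $D_k=\{Z_1,\dots,Z_k\}$. The symbol $z=(x,y)$ denotes an independent test point, and $\mathbb E_z,\mathbb P_z$ integrate over $z$ alone. The datasets $D+z$ and $D-i$ are obtained by adding $z$ and by deleting point $i$. Suppressing $h$, we let $r_i^T:=Y_i-X_i^\top\hat\beta^T$ for $i\in T$.

A *test function* is a twice continuously differentiable $\phi:\mathbb R\to[-1,1]$ with $\phi(0)=0$ and compactly supported derivative. We compare the test and training residuals through

$$\Delta_h(\phi):=\mathbb E_z\left[\phi(r_z^{D_n+z})\right]-\frac1n\sum_{i=1}^n\phi(r_i^{D_n}).$$

Finally, for $K\ge1$, let $\mathcal E_K$ be the event that the properties in Assumptions 2 and 3 hold and that $\sum_{i\le n}Y_i^2$ and $\sum_{i\le n}\mu(X_i)^2$ are at most $Kn$. This event does not depend on $h$, and $\mathbb P(\mathcal E_K)\ge1-2\Lambda/K-o(1)$.

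## 4 Results

### 4.1 Coverage after selection among convex models

We start from two standard properties of convex regression. The second is the leave-one-out lemma of Craven and Wahba (1979).

**Lemma 1.** *Let $\ell$ satisfy Assumption 1, let the penalty be convex, and suppose that the fits below exist.*

*(a) If $r,r'$ are the residual vectors for the same covariates and for response vectors $y,y'$, then*
$$\|\ell'(r)-\ell'(r')\|_2^2\le\langle\ell'(r)-\ell'(r'),y-y'\rangle.$$
*In particular, $y\mapsto\ell'(r)$ is 1-Lipschitz.*

*(b) If $Y_i$ is replaced by its leave-one-out prediction $X_i^\top\hat\beta^{T-i}$, then the $i$-th residual becomes zero and the other residuals become $r^{T-i}$.*

Part (b) turns the deletion of a point into a change of its response. Part (a) says that the $n$ responses have total influence $O(\sqrt n)$ on the test score. Together, they suggest that a training set with poor coverage still has poor coverage after a typical deletion. Our next lemma shows that this persistence forces such training sets to be rare. In it, $\psi(z;D)$ should be thought of as a smoothed coverage indicator.

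**Lemma 2.** *Let $a\le1$, $\lambda,\kappa>0$, and let $m$ be an integer with $\lambda/\kappa\le m<n$. Let $\psi(z;D)$ and $W(D)$ take values in $[0,1]$ and be symmetric in $D$, with $W(D-i)\ge W(D)$. Define*
$$b(D):=\mathbb E_z[\psi(z;D)],\qquad H(D):=W(D)e^{\lambda(a-b(D))}.$$
*Suppose that for each $n-m<k\le n$ we have $\frac1k\sum_{i\le k}\psi(Z_i;D_k-i)\ge a$ whenever $W(D_k)>0$, and*

$$\mathbb E\left[H(D_k)\,\frac1k\sum_{i=1}^k\min\{1,\lambda|b(D_k)-b(D_k-i)|\}\right]\le\kappa\,\mathbb E[H(D_k)]+\kappa.\tag{4.1}$$

*Then $\mathbb E\left[W(D_n)\mathbf 1\{b(D_n)\le a-3\kappa\}\right]\le3e^{-\lambda\kappa}$.*

*Proof.* We may assume that $a\ge3\kappa$ and $\lambda\kappa\ge1$, since otherwise the claim is trivial. Let $u_k:=\mathbb E[H(D_k)]$ and note that
$$H(D-i)\ge H(D)\big(1-\min\{1,\lambda|b(D)-b(D-i)|\}\big).$$
Exchangeability and the two hypotheses give

$$\mathbb E[b(D_{k-1})H(D_{k-1})]=\mathbb E\left[\frac1k\sum_{i=1}^k\psi(Z_i;D_k-i)H(D_k-i)\right]\ge(a-\kappa)u_k-\kappa.$$

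On the other hand, $te^{-\lambda t}\le1/\lambda\le\kappa$ for all real $t$. Taking $t=b-a+2\kappa$ shows that $bH\le(a-2\kappa)H+\kappa e^{2\lambda\kappa}$. With $u^*:=2e^{2\lambda\kappa}$, the two bounds imply

$$u_k-u^*\le\frac{a-2\kappa}{a-\kappa}\,(u_{k-1}-u^*).$$

The ratio lies in $[0,1-\kappa]$ and $u_{n-m}\le e^\lambda$. Hence $u_n\le u^*+e^{\lambda-\kappa m}\le3e^{2\lambda\kappa}$, and Markov's inequality completes the proof. ∎

Condition (4.1) asks for stability under a measure that is exponentially tilted towards bad training sets. Exponential tilting is a familiar way to turn a Poincaré inequality into concentration (cf. Gromov and Milman, 1983). The difficulty here is that the covariates satisfy no such inequality. Lemma 1(b) avoids this, because only the responses ever need to move. Verifying (4.1) with $\lambda\asymp\sqrt n$ gives the following bound.

**Lemma 3.** *Under Assumptions 1–4, for every test function $\phi$, $K\ge1$ and $\delta>0$, there exists $c>0$ such that for all large $n$,*
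$$\sup_{h\in\mathcal H_n}\mathbb P\big(\mathcal E_K\cap\{|\Delta_h(\phi)|>\delta\}\big)\le e^{-c\sqrt n}.$$

It remains to pass from test functions to the prediction set.

**Lemma 4.** *Suppose that Assumptions 1–4 hold, except possibly for the lower bound on the density. If $\sup_h|\Delta_h(\phi)|\stackrel{\mathbb P}{\to}0$ for every test function $\phi$, then*

$$\sup_{h\in\mathcal H_n}\ \sup_{\alpha\in(0,1)}\left|\mathbb P(Y_{n+1}\in\hat C_h\mid D_n)-(1-\alpha)\right|\stackrel{\mathbb P}{\to}0.\tag{4.2}$$

We now take a union bound in Lemma 3, send $n\to\infty$ and then $K\to\infty$, and apply Lemma 4. This gives the main result of this section.

**Theorem 2.** *Under Assumptions 1–4, if $\log M_n=o(\sqrt n)$, then (4.2) holds. In particular, for every selection rule $\hat h=\hat h(D_n)$,*
$$\mathbb P(Y_{n+1}\in\hat C_{\hat h}\mid D_n)\stackrel{\mathbb P}{\to}1-\alpha.$$

The conclusion is two-sided and concerns the usual, uninflated prediction set. It extends to continuous hyperparameters by discretization.

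**Corollary 1.** *Let $\Omega_w=\Omega_0+\sum_{j=1}^pw_j\Omega_j$, where $\Omega_1,\dots,\Omega_p$ are finite, non-negative and convex, and each $w_j$ ranges over $\{0\}\cup[e^{-n},e^n]$. If this family satisfies Assumptions 1–4 and $p\log n=o(\sqrt n)$, then (4.2) holds uniformly over $w$.*

For example, a group LASSO with $o(\sqrt n/\log n)$ groups may have a separately tuned weight on each group. The case $p=1$ includes the coverage conjecture of Gibbs and Candès (2025) for the full conformal LASSO when $\gamma<1$ and the noise has finite variance.

### 4.2 Sharpness of the threshold

By analogy with split conformal inference, one might expect $\sqrt n$ to be an artifact of the proof. Our next result shows that it is not.

**Theorem 3.** *Fix $\alpha,\delta\in(0,1)$. There exist constants $\gamma,C$ with the following property. Let $d=\lceil\gamma n\rceil$, let $X_i$ be uniform on $\{\sqrt d\,\mathbf e_1,\dots,\sqrt d\,\mathbf e_d\}$, and let $Y_i\sim N(0,1)$ be independent of $X_i$. For all large $n$ there are at most $e^{C\sqrt n}$ penalties, satisfying Assumptions 1–4 with the squared loss, and a selection rule $\hat h(D_n)$ such that*
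$$\mathbb P(Y_{n+1}\in\hat C_{\hat h})\le\delta.$$

*Proof sketch.* With $e^{O(n)}$ models the task is easy. We pick a small set $U$ of coordinates that contains every training point with a large response, and we constrain the coefficients outside of $U$ to be small. The training data are then fit well, while a new point cannot be.

To use fewer models, we merge many such constraints into one convex penalty. Each constraint acts only near a cell of coefficient vectors, and two cells can share a penalty if they are a constant distance apart. We construct cells such that a ball of constant radius around a typical fit meets only $e^{O(\sqrt n)}$ of them. A random colouring with $e^{O(\sqrt n)}$ colours then isolates the relevant cell. ∎

The cells are defined by smoothly tapered product densities. We borrow this device from work on parallel repetition and on tilings with small surface area (Raz, 2011; Kindler et al., 2008; Alon and Klartag, 2009). A simpler version of the construction shows that continuous noise is essential in Theorem 2.

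**Proposition 1.** *Fix $\alpha\in(0,1)$. There are distributions with $Y_i\in\{-1,1\}$, families of $n^{O(1)}$ penalties satisfying Assumptions 1–3 with the squared loss, and selection rules such that $\mathbb P(Y_{n+1}\in\hat C_{\hat h})\to0$.*

### 4.3 Quadratic penalties and Gaussian covariates

The example in Theorem 3 combines non-quadratic penalties with covariates that are far from Gaussian. If we restrict either to quadratic penalties or to the Gaussian linear model, then full conformal inference tolerates as much selection as split conformal inference. We call a penalty *quadratic* if it is a positive semidefinite quadratic form on a linear subspace and is infinite elsewhere. This includes generalized ridge regression on any subset of the variables.

**Theorem 4.** *Let $\ell(r)=r^2/2$ and suppose that Assumptions 1–4 hold. Suppose further that one of the following is true.*

*(a) Every $\Omega_h$ is quadratic. In this case the lower bound on the density may be dropped.*

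*(b) $X_i\sim N(0,I_d)$ and $Y_i=X_i^\top\beta^*+\epsilon_i$, with independent $\epsilon_i\sim N(0,\sigma^2)$ and $\sigma>0$ fixed.*

*Then (4.2) holds whenever $\log M_n=o(n)$, and Corollary 1 holds whenever $p\log n=o(n)$.*

*Conversely, for all $\alpha,\delta\in(0,1)$ there is an example satisfying both (a) and (b), with $\log M_n=O(n)$, in which selecting the smallest training error gives $\limsup_n\mathbb P(Y_{n+1}\in\hat C_{\hat h})\le\delta$.*

Part (a) follows from Lemma 2, because the total influence of the training points is now $O(1)$ rather than $O(\sqrt n)$. For part (b), we show that the test residual is a multiple of the out-of-sample residual and that the multiplier concentrates exponentially. The identities that determine this multiplier are of the type developed by Bellec and Zhang (2021) and Bellec (2023). We obtain exponential tails for them through the change of variables underlying the formula of Ramer (1974).

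## 5 Other applications: nonparametric least squares

Strong convexity enters Theorem 2 in two ways: it keeps leave-one-out predictions in a bounded range, and it prevents the scores from clustering. If the predictions are bounded by construction and we allow a small margin, it can be dropped.

Let $\mathcal F$ be any convex set of functions from an arbitrary covariate space to $[-1,1]$, and let $\Omega$ be any convex penalty on $\mathcal F$. We fit a minimizer of $\frac12\sum_i(Y_i-f(X_i))^2+\Omega(f)$, which we assume exists and is measurable. Following Liang and Barber (2025), let $\hat C^\rho$ be the set (1.1) with $\rho$ added to the quantile.

**Theorem 5.** *Suppose that $Y_i\in[-1,1]$ has a conditional density of at least $p_0$ on $[-1,1]$. Then for all $n$ and all $\rho,\delta\in(0,1]$, each of the events*
$$\mathbb P(Y_{n+1}\in\hat C^{\rho}\mid D_n)\le1-\alpha-\delta\qquad\text{and}\qquad\mathbb P(Y_{n+1}\in\hat C^{-\rho}\mid D_n)\ge1-\alpha+\delta$$
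*has probability at most $3\exp(-p_0\rho\delta^2\sqrt n/128)$.*

The bound does not depend on $\mathcal F$, on $\Omega$ or on the distribution of the covariates. After selection among $M$ such models, it is multiplied by $M$.

We close with three limitations. We have not optimized the constants, and Theorem 5 is numerically informative only at very large $n$. Our assumptions exclude quantile regression and, in general, the LASSO with $d>n$ and no ridge term. Finally, the penalties in Theorem 3 are designed adversarially, and we do not know whether the weighted LASSO attains the larger threshold for general covariates.

## A Notation and preliminary bounds

Constants $c,C$ never depend on $n$ or $h$. We write $e_z:=y-x^\top\hat\beta^D$ for the out-of-sample residual.

*Proof of Lemma 1.* Let $\beta,\beta'$ be the two minimizers. Optimality of $\beta$ along the segment towards $\beta'$ gives
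$$\Omega(\beta')-\Omega(\beta)\ge\sum_i\ell'(r_i)X_i^\top(\beta'-\beta).$$
Adding the same inequality with the roles reversed yields $\langle\ell'(r)-\ell'(r'),(y-r)-(y'-r')\rangle\ge0$. Since $0<\ell''\le1$, we also have $\langle\ell'(r)-\ell'(r'),r-r'\rangle\ge\|\ell'(r)-\ell'(r')\|_2^2$. This proves (a), and it shows that residuals are unique.

For (b), note that $\hat\beta^{T-i}$ minimizes both the objective on $T-i$ and the modified $i$-th loss. Neither argument uses finite dimension, so both apply in Section 5. ∎

Fix $K\ge1$. Let $\mathcal G$ be the collection of datasets such that $\max_i\|X_i\|_2^2\le\Lambda n$, $\sum_i\mu(X_i)^2\le Kn$, and the strong convexity in Assumption 3 holds for all subsets of size at least $(1-\kappa_0)n$. Membership in $\mathcal G$ depends only on the covariates and is preserved by deletion.

Let $D\in\mathcal G$ satisfy $|D|\ge(1-\kappa_0)n+1$ and $\sum_iY_i^2\le2Kn$. We compare the objective at $\hat\beta^D$ with its value at zero, and use strong convexity and Assumption 2. This gives

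$$\sum_i\ell(r_i^D)+\Omega_h(\hat\beta^D)\le Cn,\qquad\|\hat\beta^D\|_2\le C,\qquad\mathbb E_z[e_z^2]\le C.\tag{A.1}$$

Optimality and Lemma 1 give, respectively,

$$\ell(r_z^{D+z})\le\ell(e_z),\qquad\sum_{i\in D}\big(\ell'(r_i^{D+z})-\ell'(r_i^D)\big)^2\le e_z^2.\tag{A.2}$$

Next, $\hat\beta^T$ minimizes the objective on $T-i$ minus the linear term $\ell'(r_i^T)X_i^\top\beta$. If the objective on $T-i$ is $n\tau_0$-strongly convex, then its minimizer is $(n\tau_0)^{-1}$-Lipschitz in such a term. So if changing $Y_i$ to $Y_i'$ changes $r_i^T$ to $r_i'$, then

$$|Y_i-Y_i'|\le\left(1+\frac{\|X_i\|_2^2}{n\tau_0}\right)|r_i^T-r_i'|.\tag{A.3}$$

Finally, every test function satisfies $|\phi'|\le C_\phi\ell''$, so $\phi(r)$ is a Lipschitz function of $\ell'(r)$. By (A.2), on $\mathcal E_K$,

$$\left|\frac1{n+1}\sum_{i\in D_n+z}\phi(r_i^{D_n+z})-\frac1n\sum_{i\le n}\phi(r_i^{D_n})\right|\le\frac{C(1+|e_z|)}{\sqrt n}.\tag{A.4}$$

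## B Proofs for Section 4.1

### B.1 Stability under the tilted measure

**Lemma 5.** *Let $\psi,W,b,H$ be as in Lemma 2 and let $J$ be a compact interval. Assume the following.*

- *The responses have conditional densities.*
- *Whenever the covariates of $D$ allow $W>0$, the function $\psi(z;D)$ is $L$-Lipschitz in the response vector of $D$.*
- *Moving one response within $J$ changes $W$ by a factor of at most $\omega$.*

*Let $g_i(D):=\mathbb E_z|\partial\psi(z;D)/\partial Y_i|$, and let $\bar g_i$ be the integral of $g_i$ over $Y_i\in J$. Let $A_i$ be the event that $Y_i\in J$ and that the density of $Y_i$ given $X_i$ is at least $p_0$ on $J$. Then*

$$\mathbb E\left[H(D_k)\frac1k\sum_{i=1}^k\mathbf 1_{A_i}\min\{1,\lambda\bar g_i\}\right]\le\frac{e\,\omega\lambda L}{p_0\sqrt k}\,\mathbb E[H(D_k)].$$

*Proof.* Hold everything but the $i$-th response fixed. On $A_i$, choose an interval $J'\subseteq J$ that contains $Y_i$ and satisfies $\lambda\int_{J'}g_i=\min\{1,\lambda\bar g_i\}$. Since $|\partial b/\partial Y_i|\le g_i$, the function $\lambda b$ varies by at most one on $J'$. Therefore,

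$$H(D_k)\min\{1,\lambda\bar g_i\}\le e\,\omega\lambda\int_JHg_i\le\frac{e\,\omega\lambda}{p_0}\,\mathbb E[H(D_k)g_i(D_k)\mid D_k-i,X_i].$$

By Rademacher's theorem and the Cauchy–Schwarz inequality, $\sum_ig_i\le L\sqrt k$ almost surely. Taking expectations and summing over $i$ gives the result. ∎

### B.2 Proof of Lemma 3

Let $\kappa=\delta/20$ and $a=\frac12-\kappa$. We apply Lemma 2 with

$$\psi(z;D):=\frac12+\frac14\left(\phi(r_z^{D+z})-\frac1{n+1}\sum_{i\in D+z}\phi(r_i^{D+z})\right),\tag{B.1}$$

$$W(D):=\mathbf 1\{D\in\mathcal G\}\exp\left(-\Big(\sum_iY_i^2-Kn\Big)_+\right).$$

The value of $\psi$ for $D\notin\mathcal G$ is immaterial. We take $\lambda=c_0\sqrt n$ for a small constant $c_0$, and $m=\lceil\lambda/\kappa\rceil$. For large $n$,

$$\frac1k\sum_{i\le k}\psi(Z_i;D_k-i)=\frac12+\frac14\left(\frac1k-\frac1{n+1}\right)\sum_{i\le k}\phi(r_i^{D_k})\ge\frac12-\frac m{4n}\ge a.$$

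By Lemma 1(a), $\psi$ is $L$-Lipschitz in the responses for a constant $L$. By Lemma 1(b) and $\phi(0)=0$, the value $\psi(z;D-i)$ is obtained from $\psi(z;D)$ by moving $Y_i$ to $X_i^\top\hat\beta^{D-i+z}$.

We now verify (4.1). If $\sum_iY_i^2>2Kn$, then $H\le e^{\lambda-Kn}\le\kappa$, which accounts for the additive term. So consider $D=D_k\in\mathcal G$ with $\sum_iY_i^2\le2Kn$.

Call $i$ *regular* if $|Y_i|$, $|\mu(X_i)|$ and $|r_i^D|$ are all at most $B$. By (A.1), we may fix $B$ such that at most $\kappa k/3$ indices are irregular. For regular $i$, let $\pi_i:=\mathbb P_z(|r_i^{D+z}|>B+1)$. On this event, $\ell'(r_i^{D+z})$ and $\ell'(r_i^D)$ differ by at least a positive constant. Hence (A.1) and (A.2) give $\sum_{i\text{ regular}}\pi_i\le C$.

If instead $|r_i^{D+z}|\le B+1$, then (A.3) with $r_i'=0$ shows that $X_i^\top\hat\beta^{D-i+z}$ lies in
$$J:=[-B',B'],\qquad B':=B+(1+\Lambda/\tau_0)(B+1).$$
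It follows that $|b(D)-b(D-i)|\le\bar g_i+\pi_i$ for every regular $i$.

Regular indices satisfy $A_i$ with $p_0=\min_{|t|\le B+B'}p_-(t)$, and we may take $\omega=e^{B'^2}$. By Lemma 5, the left-hand side of (4.1) is at most

$$\left(\frac\kappa3+\frac{C\lambda}k+\frac{e\,\omega\lambda L}{p_0\sqrt k}\right)\mathbb E[H(D_k)]+\kappa.$$

Thus (4.1) holds if $c_0$ is small enough.

On $\mathcal E_K$ we have $W(D_n)=1$ and, by (A.4), $b(D_n)=\frac12+\frac14\Delta_h(\phi)+O(n^{-1/2})$. So $\Delta_h(\phi)<-\delta$ implies $b(D_n)\le a-3\kappa$ for large $n$. By Lemma 2, this has probability at most $3e^{-\kappa c_0\sqrt n}$. Applying the same bound to $-\phi$ completes the proof. ∎

### B.3 Proof of Lemma 4

Work on $\mathcal E_K$, and let $F_h(t):=\mathbb P_z(|r_z^{D_n+z}|\le t)$. By (A.3), the set of $y$ for which $r_z^{D_n+z}$ falls in a given interval of length $t$ has diameter at most $(1+\|x\|_2^2/(n\tau_0))t$. The upper bound on the density and Assumption 2 then show that $F_h$ is $C$-Lipschitz with $F_h(0)=0$. By (A.1) and (A.2), the distributions $F_h$ are uniformly tight.

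Fix $\xi>0$ and choose $B$ such that $F_h(B)\ge1-\xi$ for all $h$. For $0\le j\le B/\xi+1$, choose even test functions satisfying
$$\mathbf 1\{|r|>(j+1)\xi\}\le\phi_j(r)\le\mathbf 1\{|r|>j\xi\}.$$
Suppose that $|\Delta_h(\phi_j)|\le\xi$ for all $h$ and $j$. This event has probability tending to one.

Let $\hat F_h$ be the empirical distribution function of the $n+1$ absolute residuals on $D_n+z$. By (A.4), for large $n$ and with $\mathbb P_z$-probability at least $1-\xi$, the integrals of each $\phi_j$ under $\hat F_h$ and $F_h$ differ by at most $2\xi$. Monotonicity and the Lipschitz property of $F_h$ then give $\|\hat F_h-F_h\|_\infty\le C\xi$, where $C$ does not depend on $\xi$.

The test point is covered exactly when the left limit of $\hat F_h$ at $|r_z^{D_n+z}|$ is below $1-\alpha$. Since $F_h(|r_z^{D_n+z}|)$ is uniform given $D_n$, the coverage is within $C\xi$ of $1-\alpha$ for all $h$ and $\alpha$. As $\xi$ and $K$ were arbitrary, (4.2) follows. ∎

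### B.4 Proof of Corollary 1

There is a grid of at most $(3n^3)^p$ weight vectors such that every $w$ has a grid point $w'$ with $|w_j-w_j'|\le n^{-2}\min\{w_j,w_j'\}$ for all $j$. Work on $\mathcal E_K$, and let $\beta,\beta'$ be the corresponding fits on $D_n+z$. Adding the two strong convexity inequalities gives

$$n\tau_0\|\beta-\beta'\|_2^2\le\sum_j(w_j-w_j')\big(\Omega_j(\beta')-\Omega_j(\beta)\big)\le n^{-2}\big(\Omega_w(\beta)+\Omega_{w'}(\beta')\big)\le Cn^{-2}(n+y^2).$$

The same bound holds for the fits on $D_n$. By Assumption 2, $|\Delta_w(\phi)-\Delta_{w'}(\phi)|\le Cn^{-1/2}$. We now apply Lemma 3 on the grid, followed by Lemma 4. ∎

## C Proofs for Section 4.2

### C.1 Merging constraints into one convex penalty

In both examples, $X_i$ is a fixed multiple of $\mathbf e_{j_i}$, where $j_i$ is uniform on $[d]$. We rescale $\beta$ to a vector $f$ so that $X_i^\top\beta=f_{j_i}$. Given $\tau,R>0$ and $\mathcal B\subseteq\mathbb R^d$, let $\Xi_{\mathcal B}$ be the largest convex function lying below
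$$f\mapsto\tfrac12\|f\|_2^2+\tfrac{R^2}2\mathbf 1\{f\notin\mathcal B\}.$$
Set $\Omega_{\mathcal B}(f):=\frac\tau2\|f\|_2^2+\tau\,\Xi_{\mathcal B}(f)$. These penalties satisfy Assumptions 1 and 3.

Let $v$ be the ridge fit on $D_n$ with penalty $\tau\|f\|_2^2$. That is,
$$v_j=\frac{\sum_{i:j_i=j}Y_i}{\#\{i:j_i=j\}+2\tau}.$$

**Lemma 6.** *Let $s\ge0$. Suppose that the test point has a coordinate $j$ that does not occur in $D_n$, and a response with $(1+2\tau)s\le|y|\le\tau R$. Let $f^*:=v+\operatorname{sign}(y)s\,\mathbf e_j$. Suppose that $f^*\in\mathcal B$, and that every $f\in\mathcal B$ with $\|f-v\|_2\le2R$ has $|f_j|\le s$. Then $f^*$ is the fit on $D_n+z$ with penalty $\Omega_{\mathcal B}$.*

*Proof.* By symmetry, take $y>0$. Let $t:=(y-s)/\tau-s\in[s,R]$ and $u:=v+t\,\mathbf e_j$. The optimality condition for $f^*$ is $u\in\partial\Xi_{\mathcal B}(f^*)$. This holds if $f^*$ minimizes $\|f-u\|_2^2+R^2\mathbf 1\{f\notin\mathcal B\}$.

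The value at $f^*$ is $(t-s)^2\le R^2$. Points outside of $\mathcal B$ have value at least $R^2$, and so do points farther than $2R$ from $v$. Every remaining point has $|f_j|\le s$, and hence value at least $(t-s)^2$. ∎

### C.2 Proof of Theorem 3

Let $\xi=\delta/10$, $s=\xi/3$, $p=\xi/2$ and $\gamma=4/(\alpha\xi)$. Choose $\tau\le1$ such that $\mathbb P(2\tau|Y_1|>s)\le\alpha\xi/4$. Then choose $R$ such that $\mathbb P(|Y_1|>\tau R)\le\xi$. We construct the family at random.

**Step 1: a tapered likelihood ratio.** Let $U\subseteq[d]$ contain each coordinate independently with probability $p$. Define

$$w_0(t):=(1-|t|/s)_+^2,\qquad w_1(t):=\frac{1-(1-p)w_0(t)}p,\qquad L_U(f):=\prod_{j\in U}w_1(f_j)\prod_{j\notin U}w_0(f_j).$$

Since $pw_1+(1-p)w_0=1$, the function $U\mapsto L_U(f)$ is the density of a product law $P_f$ with respect to the law of $U$. If $L_U(f)>0$, then $|f_j|<s$ for all $j\notin U$.

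Both $\sqrt{w_0}$ and $\sqrt{w_1}$ are $C_0$-Lipschitz for a constant $C_0$. For $w\in\{w_0,w_1\}$ and $\theta>0$, the Cauchy–Schwarz inequality gives

$$w(t')\le\big(\sqrt{w(t)}+C_0|t-t'|\big)^2\le\big(w(t)+C_0^2/\theta\big)\,e^{\theta(t-t')^2}.$$

We multiply over the coordinates and take $\theta=\sqrt n$. For every $v$, this yields

$$\mathbb E_U\Big[\sup_{\|f-v\|_2\le2R+1}L_U(f)\Big]\le e^{\theta(2R+1)^2}(1+C_0^2/\theta)^d\le e^{C\sqrt n}.\tag{C.1}$$

**Step 2: covering.** Draw $D_n$ and then $U\sim P_v$. Let $\nu_n\ge0$ be the mean of $\log L_U(v)$. Given $D_n$, this variable is a sum of $d$ independent terms with bounded second moments, because $w\log^2w$ is bounded. Its conditional mean changes by $O(1)$ when one training point is replaced, since at most two coordinates of $v$ change. By the Efron–Stein inequality, its total variance is $O(n)$.

Call $U$ *suitable* for $D_n$ if $|\log L_U(v)-\nu_n|\le C_1\sqrt n$ and $U$ contains at most $2pd$ coordinates that do not occur in $D_n$. Under $P_v$, each such coordinate is included with probability $p$. So, for large $C_1$ and $n$, Chebyshev's inequality shows that $U$ is suitable with probability at least $1-\xi/2$.

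Consequently, with probability at least $1-\xi$ over $D_n$, the suitable sets have $P_v$-probability at least $1/2$. They then have probability at least $\frac12e^{-\nu_n-C_1\sqrt n}$ under the original law.

Draw $U_1,\dots,U_N$ from the original law, independently of the data, with $N=\lceil e^{\nu_n+2C_1\sqrt n}\rceil$. With probability at least $1-\xi-o(1)$, one of them is suitable. Let $k^*$ be the first suitable index, or $1$ if there is none.

**Step 3: colouring.** Define the cell $\mathcal C_k$ to be the set of $f$ such that

- $|f_j|\le s$ for all $j\notin U_k$, and
- some $f'$ with $\|f'-f\|_2\le1$ has $L_{U_k}(f')\ge e^{\nu_n-C_1\sqrt n}$.

By (C.1) and Markov's inequality, the expected number of cells that meet the ball of radius $2R$ around $v$ is at most
$$Ne^{-\nu_n+C_1\sqrt n+C\sqrt n}\le e^{C_2\sqrt n}.$$

Give the cells independent uniform colours from $[M]$, where $M=\lceil e^{2C_2\sqrt n}\rceil$. Let $\mathcal B_h$ be the union of the cells of colour $h$, and use the penalties $\Omega_{\mathcal B_h}$. The rule $\hat h$ selects the colour of $\mathcal C_{k^*}$. With probability $1-o(1)$, no other cell of this colour meets the ball.

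**Step 4: coverage.** Suppose that $U_{k^*}$ is suitable and that its cell is isolated in this way. Except with probability $4\xi$, the test coordinate $j$ occurs in neither $D_n$ nor $U_{k^*}$, and $3s\le|y|\le\tau R$. In this case $v\pm s\,\mathbf e_j\in\mathcal C_{k^*}$, so Lemma 6 applies. The test score is $|y|-s\ge2s$, and the training residuals are those of $v$.

A training score can exceed $s$ only if the point shares its coordinate with another point or if $2\tau|Y_i|>s$. The expected fraction of such points is at most $1/\gamma+\alpha\xi/4=\alpha\xi/2$. So, except with probability $\xi$, this fraction is at most $\alpha/2$. For large $n$ the conformal quantile is then at most $s$, and the test point is not covered.

Averaged over the construction, the coverage is at most $6\xi+o(1)<\delta$. Some realization of the sets and colours therefore has the claimed property. ∎

### C.3 Proof of Proposition 1

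Let $d=n^3$, let $X_i=\sqrt n\,\mathbf e_{j_i}$, and let the $Y_i$ be independent random signs. Take $\tau=R=1$ and $s=0$. With probability tending to one, the $n+1$ coordinates are distinct, and then $v\in\{0,\pm\frac13\}^d$.

Each point of this lattice has at most $(3d)^{36}$ others within distance two. A greedy colouring with $(3d)^{36}+1$ colours thus gives different colours to all such pairs. Let $\mathcal B_h$ be the colour classes and select the colour of $v$. By Lemma 6, the fit on $D_n+z$ is $v$. Every training score is $2/3$ and the test score is $1$, so the test point is not covered when $n$ is large. ∎

## D Proofs for Section 4.3

For the positive claims of Theorem 4, it suffices to prove Lemma 3 with $e^{-cn}$ in place of $e^{-c\sqrt n}$. In doing so, we may intersect $\mathcal E_K$ with an event of probability tending to one that does not depend on $h$. Lemma 4 and Section B.4 then apply unchanged.

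### D.1 Quadratic penalties

We use $\psi$, $a$ and $\kappa$ from Section B.2, with $W(D):=\mathbf 1\{D\in\mathcal G,\ \sum_iY_i^2\le Kn\}$. We claim that whenever $W(D)=1$ and $|D|\ge(1-\kappa_0)n+1$,

$$\sum_{i\in D}|b(D)-b(D-i)|\le C.\tag{D.1}$$

Given this, Lemma 2 applies with $\lambda=c_0n$ and $m=\lceil\lambda/\kappa\rceil\le\min\{\kappa,\kappa_0/2\}n$ for small $c_0$. This proves the required bound.

Write $\hat\beta^D=G\sum_iX_iY_i$. Here $0\preceq G\preceq(n\tau_0)^{-1}I_d$ and $G\big(\sum_iX_iX_i^\top\big)G\preceq G$. On $T=D+z$, the residuals are obtained by applying a symmetric matrix $0\preceq Q\preceq I$ to the responses. Let $Q^D$ be its analog on $D$. By (A.3), the entries $Q_{ii}$ and $Q^D_{ii}$ are at least $(1+\Lambda/\tau_0)^{-1}$ for $i\in D$.

Let $t_i:=x^\top GX_i$. The Sherman–Morrison formula gives
$$Q_{zi}=-Q_{zz}t_i,\qquad Q_{ii}=Q_{ii}^D+Q_{zz}t_i^2,\qquad r_i^T=r_i^D+e_zQ_{zi}.$$
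We will also use the bounds
$$\sum_iQ_{zi}^2\le1,\qquad\mathbb E_z[t_i^2]\le\Lambda\|GX_i\|_2^2\le C/n,\qquad\|r^D\|_2^2\le Cn.\tag{D.2}$$

Let $o_i:=r_i^T/Q_{ii}$ and $o_i^D:=r_i^D/Q_{ii}^D$ be the leave-one-out residuals. By Lemma 1(b), deleting $i$ changes the residual vector on $T$ by $-o_iQ\mathbf e_i$. The identities above show that
$$|o_i|\le C(|r_i^D|+|e_z|),\qquad|o_i-o_i^D|\le C\big(|e_z||Q_{zi}|+|r_i^D|t_i^2\big).$$

Consider the first term in (B.1), and let $u:=\mathbb E_z[\phi'(r_z^T)Q_{zz}x]$. Assumption 2 gives $\|u\|_2\le C$. By Taylor's theorem,

$$\big|\mathbb E_z[\phi(r_z^{T-i})-\phi(r_z^T)]\big|\le|o_i^D||u^\top GX_i|+C\,\mathbb E_z\Big[(1+e_z^2)Q_{zi}^2+\big(1+(r_i^D)^2\big)t_i^2\Big].$$

The last terms sum to $O(1)$ by (A.1) and (D.2). The first terms sum to at most $\|o^D\|_2(u^\top Gu)^{1/2}\le C$.

Now consider the average in (B.1). Deleting $i$ changes it by at most $\frac1n\big(|o_i||(Q\phi'(r^T))_i|+Co_i^2\big)$. The sum of these changes is at most $C(1+\frac1n\sum_io_i^2)\le C(1+e_z^2)$. Taking $\mathbb E_z$ proves (D.1). ∎

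### D.2 Gaussian covariates

By rescaling, assume that $\sigma=1$. Let $X$ be the training design and let $V:=[X,\epsilon]$, a standard Gaussian matrix with $d+1\le Cn$ columns. Let $\mathcal V$ be the event that the properties in Assumptions 2 and 3 hold and that $\|V\|_{op}\le C\sqrt n$. It has probability tending to one, and it is contained in $\mathcal E_K$ for large $K$.

**Step 1: derivatives.** Let $\hat\beta(v)$ minimize the objective on $D_n$ minus $v^\top\beta$. Write $\theta:=(\beta^*-\hat\beta(v),1)$ and $r:=V\theta$. On $\mathcal V$, the map $v\mapsto\hat\beta(v)$ is monotone and $(n\tau_0)^{-1}$-Lipschitz. Let $G(v)$ be its Jacobian, which exists almost everywhere, and let $Q:=I-XG(v)X^\top$. By Lemma 1(a) and (A.3),
$$\operatorname{tr}Q\ge2c_1n,\qquad c_1:=\tfrac12(1+\Lambda/\tau_0)^{-1}.$$

Take $\|v\|_2\le n^{3/4}$, so that $1\le\|\theta\|_2\le C$. If $V'$ is another matrix with solution $\theta'$, then the optimality conditions give
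$$\hat\beta_{V'}(v)=\hat\beta_V\big(v+X'^\top V'\theta'-X^\top V\theta'\big).$$
Hence, in the Frobenius norm on $\mathcal V$, the map $V\mapsto\theta$ is $C/\sqrt n$-Lipschitz and $V\mapsto r$ is $C$-Lipschitz. Wherever $G=G(v)$ exists, the same identity yields

$$d\hat\beta=G\big(dX^\top r+X^\top dV\,\theta\big),\qquad dr=Q\,dV\,\theta-XG\,dX^\top r.$$

**Step 2: two Stein identities with exponential tails.** Consider the vector fields $F_1(V):=r\,\mathbf e_{d+1}^\top$ and $F_2(V):=r\theta^\top$. On $\mathcal V$, each is $C$-Lipschitz and has squared norm at most $Cn$. Each has a derivative of rank at most $n+d$, since it depends on $dV$ only through $dV\theta$ and $dX^\top r$. Step 1 gives

$$\langle V,F_1\rangle=\epsilon^\top r,\qquad\operatorname{div}F_1=\operatorname{tr}Q,$$
$$\langle V,F_2\rangle=\|r\|_2^2,\qquad\operatorname{div}F_2=\|\theta\|_2^2\operatorname{tr}Q-\|r\|_2^2\operatorname{tr}G+O(1).$$

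Let $F\in\{F_1,F_2\}$ and $|t|\le c$. The map $V\mapsto V-tF(V)$ is injective on $\mathcal V$. Its image has Gaussian measure at most one, so the area formula gives

$$\mathbb E\left[\mathbf 1_{\mathcal V}\,e^{t\langle V,F\rangle-t^2\|F\|^2/2}\,|\det(I-t\nabla F)|\right]\le1.$$

The rank and norm bounds imply that $\log|\det(I-t\nabla F)|\ge-t\operatorname{div}F-Ct^2n$. By Markov's inequality, for small $\eta>0$,
$$\mathbb P\big(\mathcal V\cap\{|\langle V,F\rangle-\operatorname{div}F|>\eta n\}\big)\le2e^{-c\eta^2n}.$$

With all quantities evaluated at $v=0$, define
$$A:=\frac{\|r\|_2^2}{\|\theta\|_2^2\max\{\epsilon^\top r,c_1n\}}.$$
Passing from $0$ to $v$ changes $\theta$ and $r/\sqrt n$ by $O(n^{-1/4})$. Combining the two identities, we conclude that for large $n$ and almost every such $v$,

$$\mathbb P\big(\mathcal V\cap\{|A(1+\operatorname{tr}G(v))-1|>C\eta\}\big)\le4e^{-c\eta^2n}.\tag{D.3}$$

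**Step 3: the test residual.** Define the increasing function
$$\Gamma_x(t):=t+x^\top\big(\hat\beta(tx)-\hat\beta(0)\big).$$
The fit on $D_n+z$ equals $\hat\beta(r_z^{D_n+z}x)$, and so $\Gamma_x(r_z^{D_n+z})=e_z$.

Fix $t\ne0$. Gaussian integration by parts gives $\mathbb E_z[\Gamma_x(t)]=t\,\mathbb E_z[1+\operatorname{tr}G(tx)]$. The gradient of $\Gamma_x(t)$ in $x$ has norm at most $2|t|\|x\|_2/(n\tau_0)$, so its variance is $O(1/n)$ by the Gaussian Poincaré inequality.

We apply (D.3) at $v=tx$ and integrate over $x$, noting that $A$ and $\operatorname{tr}G$ are bounded and that $\mathbb P_z(\|tx\|_2>n^{3/4})\to0$. Fubini's theorem and Markov's inequality show that
$$|A\,\mathbb E_z[\Gamma_x(t)]-t|\le C\eta|t|$$
on $\mathcal V$, outside of an event of exponentially small probability.

We use this on a fixed finite grid of values of $t$, together with the monotonicity of $\Gamma_x$ and the tightness of $r_z^{D_n+z}$. For any $\xi>0$, it follows that on $\mathcal V$, outside of an event of probability $e^{-cn}$,
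$$\mathbb P_z\big(|r_z^{D_n+z}-Ae_z|>\xi\big)\le\xi.$$

**Step 4: concentration.** Now take $v=0$. Given $D_n$, we have $e_z\sim N(0,\|\theta\|_2^2)$. By Step 3, outside of the same event, $\Delta_h(\phi)$ is within $C\xi$ of

$$\bar\Delta(V):=\mathbb E_{\zeta\sim N(0,1)}\big[\phi(A\|\theta\|_2\zeta)\big]-\frac1n\sum_{i\le n}\phi(r_i).$$

By Step 1, this function is $C/\sqrt n$-Lipschitz on $\mathcal V$. Extend it to all matrices with the same constant. By Gaussian concentration, it lies within $\xi$ of its median except with probability $2e^{-c\xi^2n}$.

Lemma 3, applied to the single model $h$, shows that $|\Delta_h(\phi)|\le\xi$ with probability tending to one, uniformly in $h$. So the median is at most $C\xi$ in absolute value for large $n$. Therefore $\mathbb P(\mathcal V\cap\{|\Delta_h(\phi)|>C\xi\})\le e^{-cn}$, as required. ∎

### D.3 The converse

Take $\beta^*=0$, $\sigma=1$ and $d=\lfloor\gamma n\rfloor$ with $\gamma<1$. For each $u$ in a $\xi$-net of the unit sphere, let $\Omega_u$ be zero on the span of $u$ and infinite elsewhere. This gives at most $(3/\xi)^d$ quadratic penalties, and Assumption 3 holds as explained in Section 3.

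The ordinary least squares fit has residual sum of squares $(1-\gamma+o_{\mathbb P}(1))n$, and its norm converges to a constant. So for small $\xi$, the selected model has residual sum of squares at most $2(1-\gamma)n$ with probability tending to one. Adding the test point increases this by at most $e_z^2=O_{\mathbb P}(1)$. The conformal quantile is therefore at most $q:=\sqrt{3(1-\gamma)/\alpha}$ with probability tending to one.

The test residual is
$$\frac{e_z}{1+(x^\top u)^2/\|Xu\|_2^2}=e_z(1-o_{\mathbb P}(1)).$$
Given $D_n$, the variable $e_z$ is Gaussian with variance at least one. Hence the coverage is at most $q+o(1)$, and $q<\delta$ when $\gamma$ is close to one. ∎

## E Proofs for Section 5

*Proof of Theorem 5.* We may assume that the stated bound is less than one. Since $p_0\le\frac12$, this implies $\delta^2\sqrt n\ge256$. Set
$$W=1,\qquad\kappa=\delta/4,\qquad\lambda=\kappa\rho p_0\sqrt n/8,\qquad m=\lceil\lambda/\kappa\rceil\le\sqrt n.$$

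Let $j:=\lfloor\alpha(n+1)\rfloor+1$, and let $q(T)$ be the $j$-th largest absolute residual on $T$, padding with zeros if necessary. When $|T|=n+1$, this is the quantile in (1.1). With $\chi(t):=\min\{1,(1-t)_+\}$, define

$$\psi_\pm(z;D):=\chi\left(\pm\frac{|r_z^{D+z}|-q(D+z)}\rho\right).$$

By Lemma 1(a), both functions are $2/\rho$-Lipschitz in the responses. A zero residual does not affect $q$. So by Lemma 1(b), deleting a point has the same effect as moving its response within $J=[-1,1]$, and thus $|b(D)-b(D-i)|\le\bar g_i$. For $k>n-m$ we have $k\ge n/2$ and $2e\lambda/(\rho p_0\sqrt k)\le\kappa$. Lemma 5 therefore gives (4.1).

At most $j-1$ absolute residuals exceed $q(T)$, and $(j-1)/k\le\alpha+2/\sqrt n\le\alpha+\kappa$. Hence Lemma 2 applies to $\psi_+$ with $a=1-\alpha-\kappa$. At least $\min\{j,k\}\ge\alpha k$ absolute residuals are no smaller than $q(T)$. Hence it applies to $\psi_-$ with $a=\alpha$.

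Finally, $\psi_+(z;D_n)\le\mathbf 1\{y\in\hat C^\rho\}$ and $\psi_-(z;D_n)\le\mathbf 1\{y\notin\hat C^{-\rho}\}$. Each event in the theorem thus implies $b(D_n)\le a-3\kappa$ for the corresponding function. Its probability is at most $3e^{-\lambda\kappa}=3\exp(-p_0\rho\delta^2\sqrt n/128)$. ∎
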